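# On Agnostic PAC Learning with Least Squares: A Characterization by Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares classifier takes the sign of a score that is linear in the training labels. We ask when a classifier of this form, with any features, kernel or quadratic penalty, reaches error $\mathsf P_{opt}+\epsilon$, where $\mathsf P_{opt}$ is the optimal error of a concept class. We answer this for all symmetric classes on the sphere and on the Boolean cube. Up to a logarithmic factor and a sampling term, the best excess error attainable from $d^k$ samples is the noise sensitivity of the class at noise rate $1/k$. A Fourier algorithm with noisy inputs attains this error. The lower bound comes from a theorem valid under every input distribution: if such a classifier learns a class from $n$ samples, then $O(\epsilon^2n)$ fixed features approximate all odd products of up to $\tilde\Omega(1/\epsilon)$ concepts.

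## I. Introduction

In agnostic PAC learning [4], the learner receives independent samples from a distribution $D$ on $\mathcal X\times\{-1,1\}$. It must predict almost as well as the best member of a class $\mathcal C$, whose error is $\mathsf P_{opt}$. When the concepts are close to low-degree polynomials, $\mathcal L_1$-polynomial regression attains $\mathsf P_{opt}+\epsilon$ [5].

Square-loss methods, such as $\mathcal L_2$-polynomial regression, the low-degree algorithm [3] and LS-SVM [7], are simpler but have weaker guarantees. Heidari and Szpankowski [1] proved bounds of the form $2\mathsf P_{opt}+\epsilon$, and proposed that square loss suits classes with the right Hilbert space geometry. In [2] they describe the agnostic power of $\mathcal L_2$ regression as a question open since 1993, and they treat juntas.

In this paper we identify the geometric property that least squares needs. It is not enough that the concepts lie near a low-dimensional space. Their long products must do so as well. For symmetric classes this amounts to noise stability, which is also sufficient.

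### A. Our approach

We study *linear rules*, which predict $\mathsf{sign}[W_0(x)+\sum_iW_i(x)Y_i]$ with weights that may depend on anything except the labels.

A small example shows where products come from. Let $X$ be uniform on $\{-1,1\}^3$ and let $\mathbb E[Y|X=x]=x_1u(x)$, where $u=1$ if $x_2=x_3\ne x_1$ and $u=\tau\in(0,1/5)$ otherwise. The Bayes classifier is $x_1$, and
$$\mathbb E[Y|X=x]=\tau x_1+\tfrac{1-\tau}{4}(x_1-x_2-x_3+x_1x_2x_3).$$
The best linear fit has the wrong sign at $(1,1,1)$. What it lacks is the product $x_1x_2x_3$.

We show that no choice of weights avoids this effect. Tolerance to uneven label noise forces the score to behave like a positive functional. Positivity with respect to two concepts makes it nearly commute with multiplication by their product. Iterating, the normalized score reproduces long products of concepts. These statements hold only in probability, so we use a factorization argument to turn them into a bound on the dimension of a subspace of $\mathcal L_2$.

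### B. Summary of the Results

Let $\nu_k(\mathcal C)$ be the quantity in (2) below. Up to constants, it is the largest noise sensitivity in $\mathcal C$ at noise rate $1/k$.

**1) Characterization.** For every symmetric class on the sphere or the cube, and $k\le\sqrt d/8$, the best excess error $\epsilon^*$ of a linear rule with $d^k$ samples satisfies (Theorem 5)
$$\Omega\Big(\frac{\nu_k}{\log(2/\nu_k)}\Big)\le\epsilon^*\le2\nu_k\log\frac2{\nu_k}+2d^{-k/4}.$$

**2) A necessary condition under every marginal.** A linear rule with $n$ samples and excess error $\epsilon$ yields a space of dimension $O(\epsilon^2n)$ that approximates every odd product of up to $\Omega(1/(\epsilon\log\frac1\epsilon))$ concepts (Theorem 3).

**3) Algorithms.** Two modifications of the Fourier algorithm, each with a degree fixed in advance, replace $2\mathsf P_{opt}$ by $\mathsf P_{opt}$.

- With input noise, degree $O(\epsilon^{-2}\log\frac1\epsilon)$ suffices for half-spaces on the uniform cube or under the Gaussian distribution (Theorem 1). The factor-2 bound in [1] uses degree $O(\epsilon^{-4})$.
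- Without input noise, a ridge penalty on the total influence suffices, at a polynomially larger degree (Theorem 2).

For example, Boolean functions of degree $s$ require $d^{\tilde\Theta(s/\epsilon)}$ samples with linear rules, against $\mathrm{poly}(d^s/\epsilon)$ with $\mathcal L_1$ regression. For odd concepts, the lower bounds also allow a threshold tuned on the labels, as in [1].

### C. Related Works

Earlier analyses of square loss give $\frac14+\mathsf P_{opt}(1-\mathsf P_{opt})$ [4], $8\mathsf P_{opt}$ [5] and $2\mathsf P_{opt}$ [1], [6]. The junta learner of [2] attains $\mathsf P_{opt}+\epsilon$ by fitting many regressions and using the labels to select one.

Noise sensitivity was introduced as a sufficient condition for learning in [8]. Truncations of the noise operator give $\mathcal L_1$ approximations in [9], [10], and are applied to the regression function in [11]. Those works run $\mathcal L_1$ regression. Theorem 1 uses the same estimates inside a linear rule.

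The works closest in aim are [12], [13], which characterize agnostic statistical query learning by $\mathcal L_1$ approximation degree. We give a counterpart for least squares, governed by a different parameter. Linear estimators are known to be suboptimal in regression [16], and lower bounds for kernel methods appear in [14], [15]. Those arguments give no obstruction when the class lies exactly in a small feature space, whereas Theorem 3 does.

Passing from positivity to multiplicativity is the idea of Korovkin's theorem [17]. Lemma 3 is a quantitative form of the factorization theorems of Nikishin [18] and Maurey [19]. We prove it in full, using the truncation device familiar from proofs of Grothendieck's inequality.

## II. Preliminaries

**Notation:** The marginal of $D$ is $\mu$, and $f(x)=\mathbb E[Y|X=x]$. Norms and inner products of functions are taken under $\mu$, and $|w|$ is the Euclidean norm of a vector. All functions are measurable, logarithms are natural, and $\mathsf{sign}[0]=1$. Concepts take values in $\{-1,1\}$, and every class is closed under $c\mapsto-c$. As in [1], the error of a classifier $h$ is
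$$\mathrm{err}(h)=\tfrac12-\tfrac12\langle f,h\rangle,\qquad \mathsf P_{opt}=\inf_{c\in\mathcal C}\mathrm{err}(c).\tag{1}$$

### A. Linear Rules

**Definition 1.** A *linear rule* with samples $(X_i,Y_i)_{i\le n}$ forms a score
$$s(x)=W_0(x)+\sum_{i=1}^nW_i(x)Y_i$$
and outputs $\hat g=\mathsf{sign}[s]$. The $W_i(x)$ are arbitrary functions of $x$, of $X_1,\dots,X_n$, and of an independent random seed $\omega$. A *thresholded* linear rule outputs $\mathsf{sign}[s-\theta]$, where the number $\theta$ may depend on the labeled sample, on $\omega$, and even on $D$.

A rule has *accuracy* $\epsilon$ for $(\mathcal C,\mu)$ if $\mathbb E\,\mathrm{err}(\hat g)\le\mathsf P_{opt}+\epsilon$ for every $D$ with marginal $\mu$. We write $\epsilon^*(n)$ for the infimum of the accuracies of linear rules with $n$ samples.

The weights may be designed with knowledge of $\mu$, $\mathcal C$ and $\epsilon$. Linear rules include minimum-norm least squares on fixed or random features, kernel ridge regression, LS-SVM, the Fourier algorithm of [1], and nearest-neighbor votes. Algorithm 1 of [1] is a thresholded linear rule.

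Using the labels to select features or hyperparameters is outside the definition. Some restriction of this kind is needed, since selecting among fixed classifiers is already empirical risk minimization.

### B. A Hilbert Space View of Noise Sensitivity

Suppose $\mu$ is a product distribution on $\{-1,1\}^d$, the standard Gaussian distribution, or the uniform distribution on $\mathbb S^{d-1}$ with $d\ge3$. Then $\mathcal L_2(\mu)=\bigoplus_j\mathcal H_j$, where $\mathcal H_j$ is spanned by the normalized parities, Hermite polynomials or spherical harmonics of degree $j$. Let $D_j=\dim\mathcal H_j$ and $N_k=\sum_{j\le k}D_j$. For $d\geq2$ we have $N_k\le2d^k$.

For $\rho\in(0,1)$ there is a self-adjoint Markov operator $U_\rho$ that multiplies $\mathcal H_j$ by $\rho^j$. In the three cases it is given by resampling each coordinate with probability $1-\rho$, by the Ornstein–Uhlenbeck kernel, and by the Poisson kernel [20], [22].

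Write $c^{=j}$ for the projection of $c$ onto $\mathcal H_j$. For real $\ell>0$, define
$$\nu_\ell(c)=\sum_j\min\{1,j/\ell\}\,\|c^{=j}\|_2^2,\qquad\nu_\ell(\mathcal C)=\sup_{c\in\mathcal C}\nu_\ell(c).\tag{2}$$
For $\rho=e^{-1/\ell}$,
$$\tfrac12\nu_\ell(c)\le1-\langle c,U_\rho c\rangle\le\nu_\ell(c).\tag{3}$$
The middle term is twice the probability that the noise changes the value of $c$. Note also that $\nu_\ell\le(\ell'/\ell)\nu_{\ell'}$ for $\ell\le\ell'$. An $(\epsilon,k)$-approximated class in the sense of [1] has $\nu_\ell\le\epsilon^2+k/\ell$.

## III. PAC Learning with Fourier-Based Algorithms

In this section $\mu$ is known and is one of the marginals of Section II-B. Fix an orthonormal basis $\{\psi\}$ of each $\mathcal H_j$.

> **Algorithm 1: Fourier Learning with Input Noise**
>
> **Input:** Degree $k$, scale $\ell$, and $n$ training samples.
>
> 1. For each $\psi$ of degree at most $k$, compute $a_\psi=\frac1n\sum_iY_i\psi(X_i)$.
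> 2. With $\rho=e^{-1/\ell}$, set $\hat p=\sum_\psi\rho^{\deg\psi}a_\psi\psi$.
> 3. On input $x$, draw $x'$ from the kernel of $U_\rho$ at $x$, and predict $\mathsf{sign}[\hat p(x')]$.

This is a linear rule whose seed generates $x'$ from $x$.

**Theorem 1.** *For every class $\mathcal C$, Algorithm 1 has expected error at most*
$$\mathsf P_{opt}+\tfrac12\nu_\ell(\mathcal C)+e^{-(k+1)/\ell}+\sqrt{N_k/n}.$$

*Proof.* Let $v=U_\rho f$. Given the sample, the correlation of the prediction with $Y$ is
$$\langle f,U_\rho\mathsf{sign}[\hat p]\rangle=\langle v,\mathsf{sign}[\hat p]\rangle\ge\|v\|_1-2\|v-\hat p\|_1.$$
Each $a_\psi$ has mean $\langle f,\psi\rangle$ and variance at most $1/n$. Hence $\mathbb E\|v-\hat p\|_1\le\rho^{k+1}+\sqrt{N_k/n}$.

For $c\in\mathcal C$, the bound $|U_\rho c|\le1$ gives $\|c-U_\rho c\|_1=1-\langle c,U_\rho c\rangle$. By (3),
$$\|v\|_1\ge\langle v,c\rangle=\langle f,U_\rho c\rangle\ge\langle f,c\rangle-\nu_\ell(c).$$
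The claim follows from (1). ∎

Half-spaces have $\nu_\ell=O(\ell^{-1/2})$ on the uniform cube and under the Gaussian distribution [20, Chs. 5 and 11]. So degree $O(\epsilon^{-2}\log\frac1\epsilon)$ gives error $\mathsf P_{opt}+\epsilon$.

### A. Ridge Regression without Input Noise

Let $\mu$ be a product distribution on the cube, with parities $\psi_S$ and empirical coefficients $a_S$. Among polynomials $p=\sum_Sp_S\psi_S$ of degree at most $k$, the penalized square loss
$$\|p\|_2^2-\frac2n\sum_iY_ip(X_i)+\frac1\ell\sum_S|S|\,p_S^2$$
is minimized by
$$\hat u=\sum_{|S|\le k}\frac{a_S}{1+|S|/\ell}\,\psi_S.$$
The next result is proved in Appendix B.

**Theorem 2.** *Let $k\ge\ell$, and let $\theta$ be uniform on $[-\sqrt{\ell/k},\sqrt{\ell/k}]$. For every class $\mathcal C$, the expected error of $\mathsf{sign}[\hat u-\theta]$ is at most*
$$\mathsf P_{opt}+\tfrac12\nu_\ell(\mathcal C)+\sqrt{\ell/k}+\sqrt{kN_k/(\ell n)}.$$

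## IV. Products of Concepts

We now let $(\mathcal X,\mu)$ be any probability space. Call $(\mathcal C,\mu)$ *odd* if there is a $\mu$-preserving map $\iota$ such that $c\circ\iota=-c$ almost everywhere for each $c\in\mathcal C$. The main example is $\iota(x)=-x$.

**Theorem 3.** *For each $\eta\in(0,1)$ there is a constant $B=B(\eta)$ with the following property. Suppose a linear rule with $n$ samples has accuracy $\epsilon\in(0,\frac12]$ for $(\mathcal C,\mu)$. Then there is a subspace $V\subseteq\mathcal L_2(\mu)$ with*
$$\dim V\le B\epsilon^2n$$
*such that, for every odd $t$ with $Bt\epsilon\log\frac1\epsilon\le1$ and all $c_1,\dots,c_t\in\mathcal C$, some $p\in V$ satisfies*
$$\|c_1c_2\cdots c_t-p\|_1\le\eta,\qquad\|p\|_2\le B.$$
*If $(\mathcal C,\mu)$ is odd, the same holds for thresholded linear rules.*

The proof uses the accuracy assumption only for distributions whose Bayes classifier belongs to $\mathcal C$.

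Put $B_0=B(1/2)$ and $\gamma=1/(4B_0^2)$, and let $P_V$ be the orthogonal projection onto $V$. For $\eta=1/2$ and a product $\Pi$ as in the theorem, $\langle\Pi,p\rangle\ge1-\|\Pi-p\|_1\ge\frac12$. Therefore
$$\|P_V\Pi\|_2^2\ge\gamma.\tag{4}$$

**Corollary 1.** *Let $\mu$ be uniform on $\{-1,1\}^d$ with $d\ge2$, and let $\epsilon\le b/(d\log d)$ for a small absolute constant $b>0$. The number of samples that linear rules need for accuracy $\epsilon$ is $\Theta(2^d/\epsilon^2)$, both for the class $\{\pm x_1,\dots,\pm x_d\}$ and for the class of all Boolean functions.*

*Proof.* For the smaller class, (4) applies to all $2^{d-1}$ odd parities. They are orthonormal, so $\gamma2^{d-1}\le\dim V\le B_0\epsilon^2n$.

Conversely, the full empirical Fourier expansion $\hat p$ satisfies $\mathbb E\|\hat p-f\|_1\le\sqrt{2^d/n}$. The expected error of its sign exceeds the Bayes error by at most this amount. ∎

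## V. Proof of Theorem 3

Let $X\sim\mu$ be an independent test point, and let $Z=(X,X_1,\dots,X_n,\omega)$. The law of $Z$ does not depend on $f$. For $1\le i\le n$ put $w_i=W_i(X)$. In the thresholded case put $w_i=W_i(X)-W_i(\iota X)$ instead. Define
$$\sigma(g)=\sum_{i=1}^nw_i\,g(X_i),\qquad\alpha=512\epsilon.$$
Thus $\sigma$ is a random linear functional determined by $Z$.

**Lemma 1 (Positivity).** *For $c\in\mathcal C$, $\tau\in(0,1]$ and $u:\mathcal X\to[\tau,1]$,*
$$\mathbb P\{c(X)\sigma(cu)\le|w|/4\}\le\alpha/\tau.$$

*Proof.* Generate the labels with $f=cu/2$. Then $c$ is the Bayes classifier, and
$$\mathrm{err}(h)-\mathsf P_{opt}=\mathbb E\big[|f|\mathbf 1\{h\ne c\}\big]\ge\tfrac\tau2\,\mu\{h\ne c\}.$$
So $\mathbb P\{\hat g(X)\ne c(X)\}\le2\epsilon/\tau$.

Run the rule again with the same inputs and seed but with labels $-Y_i$. Call the new score $s'$ and the new output $\hat g'$. This sample has Bayes classifier $-c$, so $\mathbb P\{\hat g'(X)\ne-c(X)\}\le2\epsilon/\tau$.

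For a linear rule, if neither error occurs then $c(X)(s(X)-s'(X))>0$. For a thresholded rule, exclude also the two corresponding errors at $\iota X$. Then
$$c(X)\big(s(X)-s(\iota X)\big)>0>c(X)\big(s'(X)-s'(\iota X)\big).$$
Since $s-s'=2\sum_iW_iY_i$, in both cases
$$\mathbb P\Big\{c(X)\sum_iw_iY_i\le0\Big\}\le8\epsilon/\tau.\tag{5}$$

Now condition on $Z$, and set $N=c(X)\sum_iw_i(Y_i-f(X_i))$. The variables $Y_i-f(X_i)$ are independent and centered. They are bounded by $3/2$ and have variances in $[3/4,1]$. Hence
$$\tfrac34|w|^2\le\mathbb EN^2\le|w|^2,\qquad\mathbb EN^4\le3(\mathbb EN^2)^2.$$
Hölder's inequality gives $\mathbb E|N|\ge(\mathbb EN^2/3)^{1/2}\ge|w|/2$. As $N$ is centered, Cauchy–Schwarz then gives
$$\frac{|w|}4\le\mathbb E\max\{-N,0\}\le\frac{|w|}8+|w|\,\mathbb P\{N\le-|w|/8\}^{1/2}.$$
Thus $\mathbb P\{N\le-|w|/8\mid Z\}\ge1/64$, which is also true when $w=0$.

If $c(X)\sigma(cu)\le|w|/4$, then $c(X)\sigma(f)\le|w|/8$. In that case the event in (5) has conditional probability at least $1/64$. The lemma follows from (5). ∎

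Fix $c_0\in\mathcal C$ and let $A=c_0(X)\sigma(c_0)$. Define $Tg=\sigma(g)/A$ when $A>0$, and $Tg=0$ otherwise.

**Lemma 2 (Boundedness and multiplicativity).**

*(a) If $|g|\le1$, then $\mathbb P\{|\sigma(g)|\ge2A\}\le6\alpha$.*

*(b) There is an absolute constant $C_0$ such that every product $\Pi$ of an odd number $t$ of concepts satisfies*
$$\mathbb E\min\{1,|T\Pi-\Pi(X)|\}\le C_0\,t\epsilon\log\tfrac1\epsilon.$$

*Proof.* (a) Apply Lemma 1 to $c_0$ with $u=(2\pm c_0g)/3$. Outside an event of probability $6\alpha$, both numbers $2A\pm c_0(X)\sigma(g)$ are positive.

(b) Fix $c,c'\in\mathcal C$, a function $|g|\le1$, and $\tau\in(0,1]$. Let $r=cc'$. For $b\in\{-1,1\}$ define
$$v_b^\pm=\max\{\pm cg,0\}\,\mathbf 1\{r\ne b\},\qquad\text{so that}\qquad g\,\mathbf 1\{r\ne b\}=c\,(v_b^+-v_b^-).$$
For each of these four functions $v$, apply Lemma 1 with $u=(\tau+v)/2$ to both $c$ and $c'$. Apply also part (a) to $c$ and to $c'$. Outside an event of probability $16\alpha/\tau+12\alpha\le28\alpha/\tau$, we have $A>0$ and, for all four $v$,
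$$c(X)\sigma(cv)>-2\tau A,\qquad c'(X)\sigma(c'v)>-2\tau A.\tag{6}$$

Take $b=r(X)$ and $v=v_b^\pm$. Then $c'v=-bcv$ everywhere, while $c'(X)=bc(X)$. The two left-hand sides in (6) are therefore negatives of each other, and so $|\sigma(cv)|<2\tau A$. It follows that
$$|\sigma(rg)-r(X)\sigma(g)|=2\,\big|\sigma(g\mathbf 1\{r\ne b\})\big|<8\tau A.$$

Let $\Delta=|T(rg)-r(X)Tg|$. Taking $\tau=\lambda/8$ shows that $\mathbb P\{\Delta\ge\lambda\}\le224\alpha/\lambda$ for $\lambda\in(0,1]$. Integrating over $\lambda$,
$$\mathbb E\min\{1,\Delta\}\le\epsilon+224\alpha\log\tfrac1\epsilon.\tag{7}$$
Moreover,
$$|T(rg)-(rg)(X)|\le\Delta+|Tg-g(X)|.\tag{8}$$

We have $Tc_0=c_0(X)$ unless $A\le0$, which has probability at most $6\alpha$. Starting from $c_0$, we reach $\Pi=c_1\cdots c_t$ by multiplying in turn by $c_0c_1,\ c_2c_3,\ \dots,\ c_{t-1}c_t$. Applying (7) and (8) to these $(t+1)/2$ steps proves (b). ∎

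Lemma 2 gives no moment bounds, since $Tg$ may be huge on a rare event that depends on $g$. The next lemma, proved in Appendix A, handles all $g$ with a single weight.

**Lemma 3 (Factorization).** *Let $\zeta\in(0,1)$, $a>0$, $G=\{|w|<aA\}$ and $L=(150/\zeta)^4$. There is a function $\varphi$ of $Z$ such that $0\le\varphi\le\mathbf 1_G$,*
$$\mathbb E\varphi\ge\mathbb P(G)-12\alpha-\zeta,\qquad\text{and}\qquad\mathbb E[\varphi\,(Tg)^2]\le L\quad\text{for all }|g|\le1.$$

**Completing the proof.** Set $\zeta=\eta/6$. If no $t$ meets the condition of the theorem, take $V=\{0\}$. Otherwise $\epsilon\le1/(B\log2)$, so $\alpha\le\zeta$ once $B$ is large.

Let $a=4\alpha/\zeta$. Lemma 1, applied to $c_0$ with the constant $u=\alpha/\zeta$, gives $\mathbb P(G)\ge1-\zeta$. Take $\varphi$ from Lemma 3, so that $\mathbb E(1-\varphi)\le2\zeta+12\alpha$. Define an operator on $\mathcal L_2(\mu)$ by
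$$(Hg)(x)=\mathbb E[\varphi\,Tg\mid X=x].$$

On $G$ we have $|Tg|\le a(\sum_ig(X_i)^2)^{1/2}$. The $X_i$ are independent of $X$, so $|(Hg)(x)|\le a\sqrt n\,\|g\|_2$. Thus $(Hg)(x)=\langle q_x,g\rangle$ with $\|q_x\|_2^2\le a^2n$. By Bessel's inequality, the squared Hilbert–Schmidt norm of $H$ is at most $a^2n$.

Let $V$ be spanned by the left singular vectors of $H$ whose singular values exceed $\zeta$. Then
$$\dim V\le\frac{a^2n}{\zeta^2}=\frac{16\alpha^2n}{\zeta^4},\qquad\|H-P_VH\|_{op}\le\zeta.$$

Given a product $\Pi$, set $p=P_VH\Pi$. Jensen's inequality and Lemma 3 give $\|p\|_2\le\sqrt L$. Let $R=|T\Pi-\Pi(X)|$ and $m=\mathbb E\min\{1,R\}$. Lemma 2 gives $m\le C_0/B$. Since $\mathbb P\{R>1\}\le m$ and $(\mathbb E[\varphi R^2])^{1/2}\le\sqrt L+1$,
$$\mathbb E[\varphi R]\le m+(\sqrt L+1)\sqrt m.$$
Consequently,
$$\|p-\Pi\|_1\le\zeta+\mathbb E(1-\varphi)+\mathbb E[\varphi R]\le3\zeta+12\alpha+m+(\sqrt L+1)\sqrt m.$$
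Here $3\zeta=\eta/2$, the constant $L$ depends only on $\eta$, and $\alpha,m=O(1/B)$. A sufficiently large $B=B(\eta)$ gives all the assertions. ∎

## VI. Learning Symmetric Classes

Let $\mu$ be uniform on $\mathbb S^{d-1}$ or on $\{-1,1\}^d$. Let $\Gamma$ be the orthogonal group in the first case, and the group of signed permutations in the second.

**Definition 2.** A class is *symmetric* if it is closed under $c\mapsto c\circ\pi$ for all $\pi\in\Gamma$. On the cube we also require each concept to have degree at most $d/2$.

The degree condition holds whenever each concept depends on at most half of the variables. It excludes cases such as $\{\pm x_1x_2\cdots x_d\}$, which is noise sensitive but trivial to learn.

Define the kernel $Q_j(x,x')=D_j^{-1}\sum_\psi\psi(x)\psi(x')$, with the sum over an orthonormal basis of $\mathcal H_j$. We use the following standard facts; see [20] for the cube and [21], [22] for the sphere.

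**Fact 1.**

1. $Q_j(x,x)=1$ and $\|Q_j(x,\cdot)\|_2=D_j^{-1/2}$. As an integral operator, $Q_j$ has norm $1/D_j$.
2. For uniformly random $\pi\in\Gamma$, $\ \mathbb E[c(\pi x)c(\pi x')]=\sum_j\|c^{=j}\|_2^2\,Q_j(x,x')$.
3. $D_j\ge(d/j)^j$ for $1\le j\le d$. The sequence $D_j$ is nondecreasing, on the cube for $j\le d/2$.
4. (Hypercontractivity.) $\|g\|_q\le q^{j/2}\|g\|_2$ for $g\in\mathcal H_j$ and $q\ge1$.

**Lemma 4.** *Let $1\le k\le d/2$ be an integer, and let $j_1+\dots+j_t\ge k$, with all $j_i\le d/2$ in the case of the cube. Then the pointwise product $Q_{j_1}\cdots Q_{j_t}$ has operator norm at most $(2k/d)^{k/2}$.*

*Proof.* For a positive semidefinite kernel $K$ and the pointwise product $KQ_j$,
$$0\le\langle g,(KQ_j)g\rangle=D_j^{-1}\sum_\psi\langle\psi g,K(\psi g)\rangle\le\|K\|_{op}\|g\|_2^2.$$
So it is enough to bound the norm of a product of some of the factors.

If some $j_i\ge k$, that factor has norm at most $1/D_k\le(k/d)^k$. Otherwise choose factors with positive degrees whose sum $J$ lies in $[k,2k)$. By Schur's test, Hölder's inequality and Fact 1, their product has norm at most
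$$\sup_x\prod_i\|Q_{j_i}(x,\cdot)\|_{J/j_i}\le\prod_i\Big(\frac J{j_i}\Big)^{j_i/2}\Big(\frac{j_i}d\Big)^{j_i/2}=\Big(\frac Jd\Big)^{J/2}\le\Big(\frac{2k}d\Big)^{k/2}.\qquad∎$$

### A. PAC Learning Bounds

**Theorem 4.** *There is an absolute constant $B_1$ with the following property. Suppose a linear rule with $n$ samples has accuracy $\epsilon\in(0,\frac12]$ for a symmetric class $\mathcal C$. If $\nu_k(\mathcal C)\ge B_1\epsilon\log\frac1\epsilon$ for an integer $1\le k\le d/2$, then*
$$n\ge\frac1{B_1\epsilon^2}\Big(\frac d{2k}\Big)^{k/2}.$$
*If all concepts satisfy $c(-x)=-c(x)$, this also holds for thresholded linear rules.*

*Proof.* Choose $c\in\mathcal C$ with $\nu:=\nu_k(c)\ge\frac12\nu_k(\mathcal C)$. Put $y=1/(B_0\epsilon\log\frac1\epsilon)$. Then $y\ge\nu y\ge B_1/(2B_0)$, which is at least 3 for large $B_1$. Let $t$ be the largest odd integer not exceeding $y$. Then $t\ge y/3$, and so $\nu t\ge B_1/(6B_0)$.

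Take $V$ from Theorem 3 with $\eta=1/2$. Let $\Pi(x)=\prod_{i\le t}c(\pi_ix)$, where the $\pi_i$ are independent and uniform in $\Gamma$. By Fact 1,
$$\mathbb E[\Pi(x)\Pi(x')]=\mathbb E\big[Q_{j_1}(x,x')\cdots Q_{j_t}(x,x')\big],$$
where the $j_i$ are independent with $\mathbb P\{j_i=j\}=\|c^{=j}\|_2^2$.

The variables $z_i=\min\{1,j_i/k\}$ have mean $\nu$, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence
$$\mathbb P\Big\{\sum_ij_i<k\Big\}\le e\,(\mathbb Ee^{-z_1})^t\le e^{1-\nu t/2}\le\frac\gamma2$$
once $B_1$ is large.

Each product kernel $K=Q_{j_1}\cdots Q_{j_t}$ is positive semidefinite with trace 1. So $\mathrm{tr}(P_VK)\le\min\{1,\|K\|_{op}\dim V\}$. By (4) and Lemma 4,
$$\gamma\le\mathbb E\|P_V\Pi\|_2^2=\mathbb E\,\mathrm{tr}(P_VK)\le\frac\gamma2+\Big(\frac{2k}d\Big)^{k/2}B_0\epsilon^2n.$$
Taking also $B_1\ge2B_0/\gamma$ completes the proof. ∎

We can now state the characterization.

**Theorem 5.** *There is an absolute constant $b>0$ with the following property. Let $\mathcal C$ be symmetric, let $1\le k\le\sqrt d/8$ be an integer, and let $\nu=\nu_k(\mathcal C)>0$. Then*
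$$\frac{b\,\nu}{\log(2/\nu)}\ \le\ \epsilon^*(d^k)\ \le\ 2\nu\log\frac2\nu+2d^{-k/4}.$$
*Algorithm 1 attains the upper bound. If all concepts are odd functions, the lower bound also holds for thresholded linear rules.*

*Proof.* For the upper bound, use Theorem 1 with degree $\lfloor k/2\rfloor$ and $\ell=k/(2\log(2/\nu))\le k$. Its three excess terms are at most $\nu\log(2/\nu)$, $\nu/2$ and $\sqrt2\,d^{-k/4}$.

For the lower bound, consider a rule with $d^k$ samples and accuracy $\epsilon\in(0,\frac12]$; larger $\epsilon$ need no argument. Suppose $\nu_{4k}(\mathcal C)\ge B_1\epsilon\log\frac1\epsilon$. Since $\nu_{4k}\le1$, this implies $B_1\epsilon^2<1$. Theorem 4 then gives $d^k>(d/(8k))^{2k}\ge d^k$, a contradiction. Therefore
$$\nu\le4\nu_{4k}(\mathcal C)<4B_1\epsilon\log\tfrac1\epsilon.$$
As $\epsilon\log\frac1\epsilon\le\sqrt\epsilon$, it follows that $\log\frac1\epsilon\le2\log(4B_1/\nu)$. Substituting this back gives the lower bound. ∎

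Thus, if any linear rule has accuracy $\epsilon$ in this setting, Algorithm 1 has accuracy $O(\epsilon\log^2\frac2\epsilon+d^{-k/4})$ from the same number of samples.

### B. Low-Degree Classes and Half-spaces

**Corollary 2.** *On the uniform cube, fix a sufficiently small $\epsilon$ and let $d$ be sufficiently large. Write $d^{\kappa}$ for the least number of samples with which a linear rule, thresholded or not, has accuracy $\epsilon$. Then $\kappa$ obeys the following bounds.*

| Class | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
|---|---|---|
| $s$-juntas, depth-$s$ decision trees, or Boolean functions of degree at most $s$ (fixed $s\geq1$) | $\Omega\big(s/(\epsilon\log\frac1\epsilon)\big)$ | $O\big(\frac s\epsilon\log\frac1\epsilon\big)$ |
| Half-spaces | $\Omega\big(1/(\epsilon\log\frac1\epsilon)^2\big)$ | $O\big(\frac1{\epsilon^2}\log\frac1\epsilon\big)$ |

*Proof.* The upper bounds follow from Theorem 1, using $\nu_\ell\le s/\ell$ and $\nu_\ell=O(\ell^{-1/2})$ respectively.

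A rule that is accurate for a class is accurate for each subclass. So we may apply Theorem 4 to the symmetric class generated by one odd concept. For the first row, take a parity of odd size $s$ or $s-1$, which has $\nu_k\ge s/(2k)$ for $k\ge s$. For the second, take the majority of an odd number $k$ or $k-1$ of variables. It has degree at most $k$ and total influence $\Theta(\sqrt k)$ [20], so $\nu_k=\Theta(k^{-1/2})$. In each case choose the largest $k$ for which these estimates give $\nu_k\ge B_1\epsilon\log\frac1\epsilon$. ∎

The classes in the first row lie exactly in a space of dimension $O(d^s)$. The corollary shows that no linear rule can replace the factor 2 of [1] by 1 for these classes with $\mathrm{poly}(d^s/\epsilon)$ samples. It also shows that the junta learner of [2] needs a step that is nonlinear in the labels, beyond tuning a threshold.

Two questions remain open here: whether the logarithmic factors in Theorem 5 can be matched, and whether the condition of Theorem 3 is sufficient under arbitrary marginals.

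## Appendix A: Proof of Lemma 3

All events and random variables below are determined by $Z$, apart from auxiliary independent uniform signs $\xi_j$. Lemma 2(a) gives $\mathbb P\{|Tg|>2\}\le6\alpha$ for each $|g|\le1$.

**Step 1: A common event with a tail bound.** Call an event $F$ of positive probability *bad* if some $|g|\le1$ has $|Tg|>2/\mathbb P(F)$ on $F$. Take a maximal disjoint family of bad events $F_j$, with witnesses $g_j$. This family is countable.

For any finite subfamily, the function $g_\xi=\sum_j\xi_j\mathbb P(F_j)g_j$ is bounded by 1. At each point of $F_j$, at least half of the sign choices give $|Tg_\xi|>2$. Indeed, pair the choices that differ only in $\xi_j$, and use $\max\{|y+z|,|y-z|\}\ge|z|$. Averaging over $\xi$ shows that $\sum_j\mathbb P(F_j)\le12\alpha$.

Let $E=G\setminus\bigcup_jF_j$. For $|g|\le1$ and $\lambda>0$, the event $E\cap\{|Tg|>\lambda\}$ has probability at most $2/\lambda$. Otherwise it would be bad, contradicting maximality. Thus
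$$\mathbb E\big[\mathbf 1_E|Tg|^{1/2}\big]\le\int_0^\infty\min\{1,2/y^2\}\,dy\le3.\tag{9}$$

**Step 2: A square-function bound.** Let
$$M=\sup\ \mathbb E\Big[\mathbf 1_E\Big(\sum_j(Tg_j)^2\Big)^{1/4}\Big],$$
where the supremum is over finite families with $\sum_jg_j^2\le1$ pointwise. On $G$ the inner sum is at most $a^2n$, so $M$ is finite.

For such a family put $g_\xi=\sum_j\xi_jg_j$. A Rademacher sum $S$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality then gives $\mathbb E|S|^{1/2}\ge3^{-3/4}(\mathbb ES^2)^{1/4}$. Hence
$$\mathbb E_\xi|Tg_\xi|^{1/2}\ge\tfrac25\Big(\sum_j(Tg_j)^2\Big)^{1/4}.$$

Write $g_\xi=g'_\xi+g''_\xi$, where $g'_\xi=g_\xi\mathbf 1\{|g_\xi|\le100\}$. By (9), $\mathbb E[\mathbf 1_E|Tg'_\xi|^{1/2}]\le30$. For every $x$,
$$\mathbb E_\xi\,g''_\xi(x)^2\le10^{-4}\,\mathbb E_\xi\,g_\xi(x)^4\le3\cdot10^{-4}.$$
Apply Jensen's inequality, and then the definition of $M$ to the rescaled finite family $\{g''_\xi\}$. This gives
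$$\mathbb E_\xi\mathbb E\big[\mathbf 1_E|Tg''_\xi|^{1/2}\big]\le\mathbb E\big[\mathbf 1_E\big(\mathbb E_\xi(Tg''_\xi)^2\big)^{1/4}\big]\le(3\cdot10^{-4})^{1/4}M\le M/5.$$
The square root is subadditive, so $\frac25M\le30+\frac15M$. That is, $M\le150$.

**Step 3: One weight for all functions.** Let
$$\Phi=\{\varphi:\ 0\le\varphi\le\mathbf 1_E,\ \mathbb E\varphi\ge\mathbb P(E)-\zeta\}.$$
This set is convex and weakly compact in $\mathcal L_2$. For $|g|\le1$, the map $\varphi\mapsto\mathbb E[\varphi(Tg)^2]$ is weakly continuous on $\Phi$, because $Tg$ is bounded on $E$.

Fix $g_1,\dots,g_J$ bounded by 1 and a probability vector $(\lambda_j)$. Let $S=\sum_j\lambda_j(Tg_j)^2$. By Step 2 and Markov's inequality,
$$\mathbb P(E\cap\{S>L\})\le150L^{-1/4}=\zeta.$$
So $\varphi=\mathbf 1_{E\cap\{S\le L\}}$ lies in $\Phi$ and satisfies $\mathbb E[\varphi S]\le L$.

Since $(\lambda_j)$ was arbitrary, the minimax theorem gives one $\varphi\in\Phi$ with $\mathbb E[\varphi(Tg_j)^2]\le L$ for all $j\le J$. By compactness, one $\varphi\in\Phi$ works for all $|g|\le1$. Finally, $\mathbb P(E)\ge\mathbb P(G)-12\alpha$. ∎

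## Appendix B: Proof of Theorem 2

Let $\eta=\sqrt{\ell/k}\le1$ and $\phi(y)=\max\{-1,\min\{1,y/\eta\}\}$. Then $\mathbb E_\theta\,\mathsf{sign}[y-\theta]=\phi(y)$. Put $u=\mathbb E\hat u$ and $v=\phi(u)$. Since $\phi$ is $1/\eta$-Lipschitz,
$$\mathbb E\langle f,\phi(\hat u)\rangle\ge\langle f,v\rangle-\eta^{-1}\sqrt{N_k/n}.\tag{10}$$

Let $X^{(j)}$ be $X$ with coordinate $j$ resampled. The influence form is
$$\mathcal E(g,h)=\sum_S|S|g_Sh_S=\frac12\sum_j\mathbb E\big[(g(X)-g(X^{(j)}))(h(X)-h(X^{(j)}))\big].$$
Because $\phi$ is nondecreasing and $1/\eta$-Lipschitz, the last expression gives $\mathcal E(u,v)\ge\eta\,\mathcal E(v,v)$. This is the usual contraction property of a Dirichlet form.

For $|S|\le k$ we have $f_S=(1+|S|/\ell)u_S$. Also $y\phi(y)\ge|y|-\eta/4$ and $\sum_{|S|>k}v_S^2\le\mathcal E(v,v)/k$. Therefore
$$\begin{aligned}\langle f,v\rangle&=\langle u,v\rangle+\frac1\ell\mathcal E(u,v)+\sum_{|S|>k}f_Sv_S\\&\ge\|u\|_1-\frac\eta4+\frac\eta\ell\mathcal E(v,v)-\sqrt{\frac{\mathcal E(v,v)}k}\\&\ge\|u\|_1-\frac\eta4-\frac\ell{4\eta k}=\|u\|_1-\frac\eta2.\end{aligned}\tag{11}$$

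The operator $\mathcal R=\int_0^\infty e^{-y}U_{e^{-y/\ell}}\,dy$ is self-adjoint and Markov, and it multiplies $\psi_S$ by $(1+|S|/\ell)^{-1}$. Hence $\|\mathcal Rf-u\|_2\le\ell/k\le\eta$. For $c\in\mathcal C$ we also have $\|c-\mathcal Rc\|_1=1-\langle c,\mathcal Rc\rangle\le\nu_\ell(c)$. It follows that
$$\|u\|_1\ge\langle u,c\rangle\ge\langle f,\mathcal Rc\rangle-\eta\ge\langle f,c\rangle-\nu_\ell(c)-\eta.$$
Combining this with (10), (11) and (1) proves the theorem. ∎
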